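# ADAPTIVE DEMIXING OF COX PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent Cox processes on $[0,1]^d$ whose random intensity function has unknown law $Q$. We find minimax rates for estimating $Q$ in the Wasserstein distance built on the $L_q$ norm, $1\le q<\infty$. Put $m=\log n/\log\log n$ and let $r$ be the smallest even integer with $r\ge q$. If the intensity lies almost surely in a ball of the Besov space $B^s_{p,\rho}$, with $s>d(1/p-1/r)_+$, the rate is $m^{-\min(1,s/d)}$, multiplied by $(\log m)^{3/2-1/\rho}$ when $s=d$. For $s>d$ this is also the rate for a scalar mixing distribution.

If $p\ge r$ and only a moment of the Besov norm, of order at least $\max(r,4)$, is bounded, the rate is $m^{-s/(s+d)}$ when the total intensity is bounded and $(\log n)^{-s/(2s+2d)}$ when it is not. A single minimum distance estimator, which depends on neither the class nor the loss, attains all these rates.

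*AMS subject classifications.* Primary 62G05; secondary 62C20, 60G55.

*Key words and phrases.* Cox processes, Poisson mixtures, demixing, minimax rates, moment comparison, adaptive estimation.

## 1. Introduction

Suppose that each of $n$ individuals produces a point pattern in $S=[0,1]^d$. The individuals have unobserved intensity functions $\lambda_1,\dots,\lambda_n$, drawn independently from a law $Q$, and given $\lambda_i$ the pattern $X_i$ is a Poisson process. The $X_i$ are then Cox processes [Cox (1955)], with generating functional

$$G_Q(z)=E\prod_{y\in X_1}z(y)=\int \exp\langle z-1,\lambda\rangle\,dQ(\lambda),\qquad |z|\le1,\tag{1}$$

where $\langle f,\lambda\rangle=\int_S f\lambda$. We wish to estimate $Q$. The number of points per individual does not grow with $n$, so no individual intensity can be estimated consistently.

For constant intensities this is the Poisson demixing problem. Zhang (1995) obtained rates for kernel estimators of the mixing density. Hengartner (1997) showed that, on a compact interval, estimating

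$$m=\frac{\log n}{\log\log n}$$

moments gives the optimal rate over all Sobolev balls of integer order at once. Roueff and Rydén (2005) extended that result, and Comte and Genon-Catalot (2015) treated the half-line. Miao, Kong, Vinayak, Sun and Han (2021) showed that $1/m$ is the minimax Wasserstein rate for a compactly supported mixing distribution.

Much less is known for random functions. The law $Q$ is identifiable, and inference through its Laplace functional is discussed in Chapter 7 of Karr (1991). Later work estimates means and covariances [Wu, Müller and Zhang (2013)], imposes a model with finitely many components [Gervini (2015)], or lets the number of points per individual grow [Panaretos and Zemel (2016)]. We know of no minimax rate for the whole law of a nonparametric random intensity in the present setting.

Here we determine such rates, and show that Hengartner's automatic adaptivity persists in infinite dimensions. For intensities of smoothness $s$, under the index restrictions of Theorem 2.3, the rates are as follows.

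| Assumption on the intensity | Minimax rate |
|---|---|
| Besov norm bounded, $s<d$ | $m^{-s/d}$ |
| Besov norm bounded, $s=d$ | $m^{-1}(\log m)^{3/2-1/\rho}$ |
| Besov norm bounded, $s>d$ | $m^{-1}$ |
| A moment of the norm bounded, $\int\lambda$ bounded | $m^{-s/(s+d)}$ |
| A moment of the norm bounded | $(\log n)^{-s/(2s+2d)}$ |

The classes in the last line include log-Gaussian Cox processes with Hölder sample paths.

In one dimension, close moments imply a small Wasserstein distance by Jackson's theorem; see Kong and Valiant (2017). The multivariate Jackson theorem of Newman and Shapiro (1964) deteriorates with the dimension. Our main tool, Theorem 2.2, is a moment comparison that is free of the dimension and restricts only one of the two laws. The second feature is why the estimator needs no smoothness constraint or penalty.

The lower bounds follow Hengartner's plan of finding two distant mixing laws whose mixtures agree on all small counts. We construct these laws from error-correcting codes.

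## 2. Minimum distance estimator

The loss is

$$W_q(Q,Q')=\inf E\|\lambda-\lambda'\|_q,$$

where the infimum is over couplings of $\lambda\sim Q$ and $\lambda'\sim Q'$. The subscript thus refers to the norm of $L_q(S)$. We write $t=\int_S\lambda$ for the total intensity.

Constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, may depend on the class and the loss, but not on $n$ or $Q$. Throughout, $n$ is large. A quantity is *negligible* if it is $O((\log n)^{-A})$ for every $A$.

### 2.1. Estimating the moments

Divide $S$ into $L=\lceil\exp((\log\log n)^2)\rceil^d$ congruent cubes. A *step function* is a function that is constant on each cube. Let

$$\hat G(z)=\frac1n\sum_{i=1}^n\prod_{y\in X_i}z(y).$$

Among all laws $Q'$ on nonnegative step functions, choose $\tilde Q$ to minimize, to within $1/n$,

$$\sup_z|\hat G(z)-G_{Q'}(z)|,\tag{2}$$

where $z$ ranges over complex step functions with $|z|\le1$. **The estimator $\hat Q$ is the law of $\lambda1\{t\le m\}$ under $\tilde Q$.** The criterion depends on the data only through the cell counts, which take countably many values, so the choice can be made measurably.

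Let $\bar\lambda$ be the step function obtained by averaging $\lambda$ over each cube, and let $\bar Q$ be its law under $Q$. The next theorem, proved in the Appendix, controls the stochastic error.

**THEOREM 2.1.** *Suppose that $E_Qt^4\le b^4$. With probability at least $1-C/n$, the following hold for all $j\ge1$ and all measurable complex functions $f,f_1,\dots,f_j$ of modulus at most one. First, $E_{\tilde Q}\min(t,m)^4\le C$ and*

$$\Big|(E_{\tilde Q}-E_{\bar Q})\Big(\frac{\langle f,\lambda\rangle}{1+t}\Big)^j\Big|\le j\,e^{-\sqrt{\log n}/4}.\tag{3}$$

*Second, if $t\le b$ almost surely under $Q$, then*

$$\Big|(E_{\hat Q}-E_{\bar Q})\prod_{i=1}^j\langle f_i,\lambda\rangle\Big|\le j^jn^{-1/9}.\tag{4}$$

### 2.2. Order of convergence in Wasserstein distance

Let $\|\cdot\|_B$ be the norm of $B^s_{p,\rho}(S)$, where $s>0$ and $1\le p,\rho\le\infty$. The Sobolev spaces have $p=\rho=2$, and the Hölder–Zygmund spaces have $p=\rho=\infty$. For $M,b>0$ and $1\le a<\infty$, define three classes of laws on nonnegative functions:

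$$\begin{aligned}
\mathscr F&=\{Q:\ \|\lambda\|_B\le M\text{ a.s.}\},\\
\mathscr G&=\{Q:\ E_Q\|\lambda\|_B^a\le M^a,\ t\le b\text{ a.s.}\},\\
\mathscr H&=\{Q:\ E_Q\|\lambda\|_B^a\le M^a\}.
\end{aligned}$$

Their rates will be

$$\phi_n(\mathscr F)=\begin{cases}m^{-\min(1,s/d)},&s\ne d,\\ m^{-1}(\log m)^{3/2-1/\rho},&s=d,\end{cases}$$

$$\phi_n(\mathscr G)=m^{-s/(s+d)},\qquad \phi_n(\mathscr H)=(\log n)^{-s/(2s+2d)}.$$

We pass from moments to couplings with the following theorem, also proved in the Appendix. For an even integer $r\ge2$ and $u\in\mathbb R^N$, put

$$D(u)=\sum_{l=1}^N\min(|u_l|,|u_l|^r).$$

**THEOREM 2.2.** *There are constants $c_0\in(0,1)$ and $C_0$, depending only on $r$, with the following property. Let $k$ be a positive multiple of $r$. Let $U,U'$ be random vectors in $\mathbb R^N$ with finite $k$th moments, and suppose that $D(U)\le c_0k$ almost surely. In multi-index notation, put*

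$$\Delta=\sum_{|\alpha|\le k}\frac{|EU^\alpha-EU'^\alpha|}{\alpha!}.$$

*Then there are a coupling of $U,U'$ and an event $A$ such that $P(A^c)\le2^{-k}+C_0^k\Delta$ and, for every $I\subset\{1,\dots,N\}$,*

$$E\Big[1_A\sum_{l\in I}|U_l-U_l'|^r\Big]\le C_0\min(|I|,k).\tag{5}$$

Together, these two theorems give the upper bounds.

**THEOREM 2.3.** *Let $1\le q<\infty$, and let $r$ be the smallest even integer with $r\ge q$. Let $\mathscr C=\mathscr F$ with $s>d(1/p-1/r)$, or let $\mathscr C\in\{\mathscr G,\mathscr H\}$ with $p\ge r$ and $a\ge\max(r,4)$. Then*

$$\sup_{Q\in\mathscr C}E\,W_q(\hat Q,Q)\le C\phi_n(\mathscr C).$$

REMARKS.

1. The estimator does not use $s,p,\rho,M,a,b$ or $q$. Nor does it use knowledge of whether the total intensity is bounded.

2. Within the stated range, the rate on $\mathscr F$ does not depend on $p$ or $q$. There is no sparse zone of the kind found in density estimation by Donoho, Johnstone, Kerkyacharian and Picard (1996).

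3. Over Hilbert ellipsoids of smoothness $s>d/2$, the empirical law of $n$ directly observed functions has worst-case error of order $(\log n)^{-s/d}$ [Lei (2020)]. For $d/2<s\le d$, the rate on $\mathscr F$ is within a power of $\log\log n$ of this, although only a few points are seen from each function.

4. The theorem does not cover $q=\infty$, or the classes $\mathscr G$ and $\mathscr H$ with $p<r$. We make no claim about the cost of computing $\hat Q$.

PROOF. It suffices to take $q=r$. Enlarging the class if necessary, we may assume that $p\le r$. Put $\sigma=s/d$ and $\gamma=\sigma-1/p+1/r>0$. Since $B^s_{p,\rho}\subset B^{d\gamma}_{r,\infty}$, we have

$$\|\lambda-\bar\lambda\|_r\le CL^{-c}\|\lambda\|_B.$$

The factor $L^{-c}$ is negligible, so we may replace $Q$ by $\bar Q$ in the loss. The loss never exceeds $C+Lm$, so we may also fix data for which the conclusions of Theorem 2.1 hold.

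Take a sufficiently regular orthogonal wavelet basis of $L_2(S)$ [Cohen, Daubechies and Vial (1993); see Giné and Nickl (2016), Section 4.3]. Level $j\ge j_0$ consists of $N_j\asymp2^{jd}$ functions $\psi_{jl}$, which we normalize by $\int\psi_{jl}^2=1/N_j$. They are uniformly bounded, their supports have bounded overlap within each level, and they have integral zero for $j>j_0$. Write

$$\theta_{jl}(x)=N_j\langle\psi_{jl},x\rangle,\qquad |\theta_j|_p=\Big(N_j^{-1}\sum_l|\theta_{jl}|^p\Big)^{1/p}.$$

We use the standard relations

$$\|x\|_B\asymp\big\|(N_j^\sigma|\theta_j|_p)_j\big\|_{\ell_\rho},\qquad \|x\|_r^2\lesssim\sum_j|\theta_j|_r^2,\qquad|\theta_j|_1\lesssim\|x\|_1.\tag{6}$$

The projection $\Pi$ onto the levels $j\le J$ is bounded on $L_r$ uniformly in $J$, and its kernel is bounded by $CN_J$.

*A coupling bound.* For $\mathscr F$ and $\mathscr G$, let $x=\bar\lambda$ and $x'\sim\hat Q$, and let $k$ be the largest multiple of $r$ below $\kappa m$. For $\mathscr H$, let $x=\bar\lambda/(1+t)$ and $x'=\lambda'/(1+t')$, where $\lambda'\sim\tilde Q$ and $t'=\int\lambda'$, and let $k$ be the largest multiple of $r$ below $\kappa\sqrt{\log n}$. The small constant $\kappa$ is chosen last.

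Below we choose $J$ and thresholds $\varepsilon_j$, $j\le J$, such that $N_J$ and all $1/\varepsilon_j$ are at most $m^C$, with $C$ independent of $\kappa$. Put

$$f_{jl}=N_j\psi_{jl}/\varepsilon_j,\qquad U_{jl}=\langle f_{jl},x\rangle,\qquad U'_{jl}=\langle f_{jl},x'\rangle.$$

Suppose that $D(U)\le c_0k$ and that $C_0^k\Delta$ is negligible. Extend the coupling of Theorem 2.2 to $x,x'$. We claim that, up to a negligible term,

$$E\|x-x'\|_r^2\lesssim\sum_{j\le J}\varepsilon_j^2\min(1,k/N_j)^{2/r}+\big(E\|x-\Pi x\|_r^r\big)^{2/r}.\tag{7}$$

Apply (5) to each level. By (6) and Jensen's inequality, the sum in (7) bounds $E[1_A\|\Pi(x-x')\|_r^2]$ up to a constant. The contribution of $A^c$ is negligible, because $\|\Pi(x-x')\|_r\le CN_Jm$.

It remains to control the fine levels of $x'$. For every step function $x$ we have $(x-\Pi x)(y)=\langle f_y,x\rangle$, where $f_y$ does not depend on $x$ and $|f_y|\le2L$. As $r$ is even,

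$$\|x-\Pi x\|_r^r=\int_S\langle f_y,x\rangle^r\,dy.$$

By (3) or (4) with $j=r$, the difference $E\|x'-\Pi x'\|_r^r-E\|x-\Pi x\|_r^r$ is negligible. This proves (7).

For $\mathscr F$ and $\mathscr G$, the condition on $\Delta$ follows from (4). Indeed $\sum_{j,l}\|f_{jl}\|_\infty\le m^C$, so

$$C_0^k\Delta\le C_0^kn^{-1/9}\sum_{i=1}^k\frac{i^im^{Ci}}{i!}\le n^{-1/9+C\kappa+o(1)},$$

which is negligible for small $\kappa$.

*The class $\mathscr F$.* Take $N_J\asymp m^{1+1/\gamma}$, so that $\|x-\Pi x\|_r\lesssim1/m$. Let $K$ be a large constant. For $N_j>k$, put

$$\varepsilon_j=Kk^{-\sigma}(N_j/k)^{1/r-\gamma/2}.$$

For $N_j\le k$, put

$$\varepsilon_j=\begin{cases}Kk^{-\sigma}(N_j/k)^{(1-\sigma)/2},&\sigma<1,\\ Kk^{-1}(\log k)^{1-1/\rho},&\sigma=1,\\ Kk^{-1}N_j^{(1-\sigma)/2},&\sigma>1.\end{cases}$$

We first bound $D(U)$ with $\lambda$ in place of $\bar\lambda$. Since $\min(|u|,|u|^r)\le|u|^p$, a level with $N_j>k$ contributes at most

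$$N_j|\theta_j|_p^p/\varepsilon_j^p\le CK^{-p}k(N_j/k)^{-p\gamma/2}.$$

A level with $N_j\le k$ contributes at most $N_j|\theta_j|_1/\varepsilon_j\le\beta_jN_j^{1-\sigma}/\varepsilon_j$, where $\|(\beta_j)\|_{\ell_\rho}\le C$. The total is at most $Ck/K$. This follows by summing geometric series, with Hölder's inequality for the coarse levels when $\sigma=1$.

The function $D$ is Lipschitz for the $\ell_1$ norm, so returning to $\bar\lambda$ changes it negligibly. Hence $D(U)\le c_0k$ if $K$ is large.

In (7), the levels with $N_j>k$ contribute $O(k^{-2\sigma})$. The others contribute $O(k^{-2\sigma})$, $O(k^{-2}(\log k)^{3-2/\rho})$ and $O(k^{-2})$ in the three cases. This is the asserted bound.

*The class $\mathscr G$.* Now $p=r$. Take $N_J\asymp k^{1/(1+\sigma)}$ and $\varepsilon_j=K(N_jN_J)^{1/2}/k$. Then

$$\sup_y\sum_{j,l}|f_{jl}(y)|\le Ck/K.\tag{8}$$

Thus $D(U)\le Cbk/K\le c_0k$ for large $K$, and (7) gives

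$$\big(E\|x-x'\|_r^2\big)^{1/2}\lesssim N_J/k+N_J^{-\sigma}\asymp k^{-s/(s+d)}.\tag{9}$$

*The class $\mathscr H$.* Define $J$ and $\varepsilon_j$ as for $\mathscr G$. Since $\|x\|_1\le1$, (8) again gives $D(U)\le c_0k$.

To bound $\Delta$, apply (3) to $f=k^{-1}\sum z_{jl}f_{jl}$ with $|z_{jl}|=1$, and extract the coefficient of $z^\alpha$. For $|\alpha|=i\le k$ this gives

$$\frac{|EU^\alpha-EU'^\alpha|}{\alpha!}\le\frac{k^i}{i!}\,i\,e^{-\sqrt{\log n}/4}.$$

There are at most $k$ coordinates, and hence at most $4^k$ multi-indices. So $\Delta\le k(4e)^ke^{-\sqrt{\log n}/4}$, and $C_0^k\Delta$ is negligible for small $\kappa$. Thus (9) holds in this case too.

To undo the normalization, use the identity

$$\lambda'-\bar\lambda=(1+t')\Big[(x'-x)+\bar\lambda\int_S(x'-x)\Big].$$

It gives

$$\|\lambda'1\{t'\le m\}-\bar\lambda\|_r\le(1+\min(t',m))(1+\|\bar\lambda\|_r)\|x-x'\|_r+\|\bar\lambda\|_r1\{t'>m\}.$$

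Both $\min(t',m)$ and $\|\bar\lambda\|_r$ have bounded fourth moments. By Hölder's and Markov's inequalities, the expectation of the right side is $O(k^{-s/(s+d)}+m^{-2})$. Since $k\asymp\sqrt{\log n}$, the proof is complete. □

## 3. Optimal rate of convergence

The rates of Section 2 cannot be improved, even for the weakest of our losses.

**THEOREM 3.1.** *For each $\mathscr C\in\{\mathscr F,\mathscr G,\mathscr H\}$ there is $c>0$ such that, for large $n$, every estimator $Q_n^*$ based on $X_1,\dots,X_n$ satisfies*

$$\sup_{Q\in\mathscr C}E\,W_1(Q_n^*,Q)\ge c\,\phi_n(\mathscr C).$$

REMARKS.

1. Since $W_1\le W_q$, the rate $\phi_n(\mathscr C)$ is minimax whenever Theorem 2.3 applies.

2. The bounds for $\mathscr G$ and $\mathscr H$ hold for every finite $a$. No moment condition of finite order recovers the rate available under an almost sure bound.

The proof uses two lemmas. The first is a standard consequence of the Gilbert–Varshamov bound. The second says, in dual form, that a bounded polynomial with a zero of high order is small near that zero.

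**LEMMA 3.2.** *There is $\beta>0$ such that, for every $N\ge1$, there are nonempty sets $\mathcal C_N^0,\mathcal C_N^1\subset\{0,1\}^N$ at Hamming distance at least $\beta N$ whose uniform laws have the same marginals on every set of fewer than $\beta N$ coordinates.*

PROOF. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. For large $N$ there is therefore a binary linear code of dimension at least $N/2$ and minimum distance at least $N/10$. Let $\mathcal C_N^0$ be its dual. Every coset of $\mathcal C_N^0$ has uniform marginals on sets of fewer than $N/10$ coordinates.

The balls of radius $N/10$ centered in $\mathcal C_N^0$ cover at most $2^{0.97N}$ points. Let $\mathcal C_N^1$ be the coset of an uncovered point. For the finitely many remaining $N$, use the words of even and of odd weight, and decrease $\beta$. □

**LEMMA 3.3.** *Let $\|w\|$ denote the total variation norm of a signed measure.*

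(a) *If $1\le\nu\le k$ are integers and $0<\varepsilon\le\nu/(11k)$, there is a signed measure $w$ on $[-1,1]$ with $\|w\|\le2^{-\nu}$ and $\int u^j\,dw=\varepsilon^j$ for $\nu\le j\le k$.*

(b) *If $H\ge16$ and $1\le k<8H$, there is a signed measure $w$ on $[0,H]$ with $\|w\|\le4^{-k}e^{C\sqrt H}$ and $\int e^{-u}u^j\,dw=e^{-1}$ for all integers $k<j\le8H$. Here $C$ is absolute.*

PROOF. By the Hahn–Banach and Riesz theorems, it suffices to bound the evaluation functional, at $\varepsilon$ or at $1$, on the span of the listed functions. Let $g$ belong to that span, with $|g|\le1$ on the interval.

In (a), V. A. Markov's coefficient inequality bounds the coefficient of $u^j$ by $k^j/j!$. Hence

$$|g(\varepsilon)|\le\sum_{j\ge\nu}(ek\varepsilon/j)^j\le\sum_{j\ge\nu}4^{-j}\le2^{-\nu}.$$

In (b), $e^ug(u)$ is a polynomial of degree at most $8H$, bounded by $e^H$ on $[0,H]$. Bernstein's growth inequality gives $|g(z)|\le e^{2H}7^{8H}\le e^{18H}$ for $|z|\le H$. Thus $g(\zeta^2)$ is bounded by $e^{18H}$ on the disc $|\zeta|\le\sqrt H$, and by $1$ on its real diameter.

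In either half-disc, the arc has harmonic measure $O(H^{-1/2})$ from points with $|\zeta|\le2$. So $|g(\zeta^2)|\le e^{C\sqrt H}$ for $|\zeta|\le2$. This function vanishes to order at least $2k$ at zero, and Schwarz's lemma gives $|g(1)|\le4^{-k}e^{C\sqrt H}$. □

PROOF OF THEOREM 3.1. We construct $Q^0,Q^1\in\mathscr C$ with $W_1(Q^0,Q^1)\gtrsim\phi_n(\mathscr C)$ whose laws for one observation are at total variation distance $o(1/n)$. Le Cam's two-point inequality then gives the result.

Multiplying all intensities by a constant below one scales $W_1$ and thins the data. We may therefore assume that $b\ge1$ and $M>\|1\|_B$. As before, $\sigma=s/d$.

Call two laws on probability densities *$k$-matched* if they give the same value to $E\prod_{i\le j}\lambda(y_i)$ for all $j\le k$ and all $y_1,\dots,y_j$. Their Cox laws agree on patterns with at most $k$ points, so they differ in total variation by at most $1/k!$. This is $o(1/n)$ for $k=\lceil2m\rceil$, which is the value we use for $\mathscr F$ and $\mathscr G$.

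*The class $\mathscr F$.* Let $g_0$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $\mu_0$ and $\mu_1$ put mass $\pi g_0(y)$ at the points $y$ of $\pi\mathbb Z$ and of $\pi\mathbb Z+\pi/2$, respectively. By Poisson summation, these are probability laws whose characteristic functions agree on $[-1,1]$. They are symmetric and have all moments.

Let $\mathcal J$ be a set of $J$ wavelet levels above $j_0$, with $JN_j\le k$ for all $j\in\mathcal J$. For $i=0,1$, generate an array $T$ in three stages:

1. Draw $(\omega_j)_{j\in\mathcal J}$ uniformly from $\mathcal C_J^i$.
2. Independently for each $j$, draw $(\omega_{jl})_l$ uniformly from $\mathcal C_{N_j}^{\omega_j}$.
3. Independently for each $(j,l)$, draw $T_{jl}$ from $\mu_{\omega_{jl}}$.

Let $Q^i$ be the law of

$$\lambda=1+\sum_{j\in\mathcal J}h_j\sum_l\sin(T_{jl}/R_j)\,\psi_{jl},\qquad h_j=c_1J^{-1/\rho}N_j^{-\sigma},\quad R_j=\frac{Kk}{JN_j}.$$

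For small $c_1$, this is a probability density with $\|\lambda\|_B\le M$.

Consider the characteristic function of $T$ at a frequency $(\xi_{jl})$. If fewer than $\beta N_j$ coordinates of level $j$ have $|\xi_{jl}|>1$, then by Lemma 3.2 the conditional characteristic function of that level does not depend on $\omega_j$. Now apply the lemma to $(\omega_j)$. It shows that the characteristic functions for $i=0,1$ agree, unless at least $\beta J$ levels each contain at least $\beta N_j$ such coordinates.

A product of at most $k$ values of $\lambda$ is a linear combination of terms $\exp(\mathrm i\sum n_{jl}T_{jl}/R_j)$, with integers satisfying $\sum|n_{jl}|\le k$. An exceptional frequency would require $\sum|n_{jl}|>\beta^2Kk$. So $Q^0$ and $Q^1$ are $k$-matched once $K\ge\beta^{-2}$.

Choose $\mathcal J$ as follows.

- If $\sigma<1$, take one level with $N_j\asymp k$.
- If $\sigma>1$, take the single level $j_0+1$.
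- If $\sigma=1$, take all levels above $j_0$ with $N_j\le\sqrt k$.

In each case $\varepsilon=h_j/R_j$ does not depend on $j\in\mathcal J$, and $\varepsilon\sqrt J\asymp\phi_n(\mathscr F)$.

Any coupling of $Q^0,Q^1$ extends to a coupling of the arrays $T,T'$. Because the codes are separated, at least $\beta J$ levels each contain at least $\beta N_j$ coordinates with $|T_{jl}-T'_{jl}|\ge\pi/2$. At such a coordinate the sines differ by at least $1/(2R_j)$, unless $|T_{jl}|$ or $|T'_{jl}|$ exceeds $R_j$. That exception has probability at most $C/K^2$, since $R_j\ge K$. For large $K$, orthogonality therefore gives

$$E\|\lambda-\lambda'\|_2^2\ge\tfrac14(\beta^2-C/K^2)J\varepsilon^2\gtrsim J\varepsilon^2.$$

Under either law, and given the bits, $\lambda(y)-1$ is a sum of $O(J)$ independent symmetric terms with fourth moments $O(\varepsilon^4)$. Hence $E\|\lambda-\lambda'\|_4^4\lesssim J^2\varepsilon^4$. By Hölder's inequality,

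$$E\|\lambda-\lambda'\|_1\ge\frac{(E\|\lambda-\lambda'\|_2^2)^{3/2}}{(E\|\lambda-\lambda'\|_4^4)^{1/2}}\gtrsim\varepsilon\sqrt J.$$

This proves the bound for $\mathscr F$.

*A mixing device.* Let $P_u^0,P_u^1$ be two families of laws, let $u_0$ be a parameter value, and let $w=w_+-w_-$ be a signed measure. Put

$$Q^i=\frac1{1+\|w\|}\Big(P^i_{u_0}+\int P^i_u\,dw_-+\int P_u^{1-i}\,dw_+\Big).\tag{10}$$

These are probability laws, and

$$Q^0-Q^1=\frac1{1+\|w\|}\int(P_u^0-P_u^1)\,d(\delta_{u_0}-w)(u).\tag{11}$$

*The class $\mathscr G$.* Take one level with $N=N_j\asymp k^{1/(1+\sigma)}$. Let

$$V^i=c_2\sum_l(-1)^{\omega_l}\psi_{jl},$$

where $\omega$ is uniform on $\mathcal C_N^i$ and $c_2$ is chosen so that $|V^i|\le1$. For $|u|\le1$, let $P_u^i$ be the law of $1+uV^i$.

Put $\nu=\lceil\beta N\rceil$ and $\varepsilon=c_3N^{-\sigma}$. Since $N^{-\sigma}\asymp N/k$, Lemma 3.3(a) applies for small $c_3$. Define $Q^i$ by (10), with the resulting $w$ and with $u_0=\varepsilon$.

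Expand a product of at most $k$ values of $1+uV^i$ in powers of $u$. By Lemma 3.2, the powers below $\nu$ have the same expected coefficients for $i=0,1$. The remaining powers are annihilated by $\delta_\varepsilon-w$. By (11), the two laws are $k$-matched.

For small $c_3$ and large $k$, we also have

$$(E_{Q^i}\|\lambda\|_B^a)^{1/a}\le\|1\|_B+CN^\sigma(\varepsilon+2^{-\nu/a})\le M'$$

with a fixed $M'<M$. So both laws belong to $\mathscr G$. Finally, (6) and the separation of the codes give $\|V^0-V^1\|_1\ge c$ for all values of $V^0,V^1$. Thus

$$W_1(Q^0,Q^1)\ge c\varepsilon-4\cdot2^{-\nu}\gtrsim k^{-s/(s+d)}.$$

*The class $\mathscr H$.* Let $H=\log n$ and $k=\lceil K\sqrt H\rceil$, with $K$ so large that Lemma 3.3(b) gives $\|w\|\le e^{-\sqrt H}$. Start from the $k$-matched pair just constructed for $\mathscr G$, and let $P_u^i$ be the law of $u\lambda$ under its $i$th member. Apply (10) with $u_0=1$.

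The new laws satisfy $E\|\lambda\|_B^a\le(1+H^a\|w\|)M'^a\le M^a$. Each has moved by at most $(H+1)\|w\|$ in $W_1$, so their distance is still at least $ck^{-s/(s+d)}$.

Under $P_u^i$, the density of a pattern with $j$ points is $e^{-u}u^j/j!$ times a function that does not involve $u$. For $j\le k$, this function is the same for $i=0,1$. For $k<j\le8H$, the factor $e^{-u}u^j$ is annihilated by $\delta_1-w$. By (11), the two Cox laws agree on all patterns with at most $8H$ points. The total intensity is at most $H$, so the remaining patterns have probability at most $(e/8)^{8H}\le n^{-8}$. □

## APPENDIX

### Proof of Theorem 2.1

The following lemma extrapolates the generating functional. Its proof is the horocycle argument that Polyanskiy, Suresh and Wu (2017) used in one variable.

**LEMMA A.1.** *For two laws $Q_1,Q_2$ on nonnegative step functions, put $F(w)=(E_{Q_1}-E_{Q_2})e^{-\langle w,\lambda\rangle}$. Suppose that $|F(1-z)|\le\delta$ for all step functions with $|z|\le1$. Then, for the same $z$,*

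$$|F(u(1-z))|\le\begin{cases}\delta,&0<u\le1,\\2\delta^{1/u},&u>1.\end{cases}$$

PROOF. The first case holds because $|1-u+uz|\le1$.

For the second, the maximum principle and continuity allow us to assume that $|z|=1$ and $z\ne1$ everywhere. Then $1/(u(1-z))=1/(2u)+\mathrm iy$ for a real step function $y$. The function $\tau\mapsto F(1/(\tau+\mathrm iy))$ is analytic and bounded by $2$ for $\operatorname{Re}\tau>0$. It is bounded by $\delta$ on $\operatorname{Re}\tau=1/2$, because $\operatorname{Re}(1/w)=1/2$ implies $|w-1|=1$. Apply the three-lines theorem at $\tau=1/(2u)$. □

PROOF OF THEOREM 2.1. We first show that, with probability at least $1-C/n$,

$$\sup_z|\hat G(z)-G_Q(z)|\le n^{-1/3},$$

with $z$ as in (2). By the maximum principle it suffices to consider $|z|=1$. Take a grid of mesh $n^{-3}$ in each of the $L$ arguments of $z$. By Hoeffding's inequality, the error exceeds $n^{-1/3}/2$ somewhere on the grid with probability at most $4(Cn^3)^Le^{-cn^{1/3}}$. The average number of points per pattern is at most $n$, except with probability $b/n$, and then passing to the grid costs $O(n^{-2})$. This proves the claim.

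Since $G_Q=G_{\bar Q}$ on step functions, the definition of $\tilde Q$ gives, on this event,

$$\sup_z|G_{\tilde Q}(z)-G_{\bar Q}(z)|\le\delta:=3n^{-1/3}.\tag{12}$$

All laws in the theorem live on step functions. We may therefore replace $f$ and the $f_i$ by their averages over the cubes.

Let $Y$ and $Y'$ be the total counts under $\bar Q$ and $\tilde Q$. By (12) and Cauchy's inequality, their point probabilities differ by at most $\delta$. A Poisson variable with mean $t\ge1$ is at least $t/2$ with probability at least $1/8$, by the Paley–Zygmund inequality. Hence

$$\tilde Q(t\ge y)\le8P(Y\ge y/2)+8m\delta,\qquad1\le y\le m.\tag{13}$$

Since $EY^4\le C$, integration gives $E_{\tilde Q}\min(t,m)^4\le C$.

To prove (3), write

$$\Big(\frac{\langle f,\lambda\rangle}{1+t}\Big)^j=j\int_0^\infty\Big[\frac{(u\langle f,\lambda\rangle)^j}{j!}e^{-ut}\Big]e^{-u}\,\frac{du}u.$$

The part with $u<\delta$ has modulus at most the probability that a Gamma$(j,1)$ variable is below $\delta t$. This is at most $1-e^{-\delta t}$, whose expectation under either law is at most $(b+1)\delta$, by (12).

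The bracket is the coefficient of $\zeta^j$ in $\exp(u\langle\zeta f-1,\lambda\rangle)$. By Lemma A.1 and Cauchy's inequality, the part with $u\ge\delta$ contributes at most

$$j\Big(\delta\log\frac1\delta+2\int_1^\infty\delta^{1/u}e^{-u}\,du\Big)\le Cj\,e^{-\sqrt{\log(1/\delta)}}.$$

Here we split the last integral at $u=\sqrt{\log(1/\delta)}$. This proves (3).

Now suppose that $t\le b$ under $Q$. Then $P(Y\ge m/2)\le(2eb/m)^{m/2}=n^{-1/2+o(1)}$. By (12) and (13), $|G_{\hat Q}-G_{\bar Q}|\le n^{-1/4}$ for $|z|\le1$.

Both $\hat Q$ and $\bar Q$ have $t\le m$, so this difference is entire and is bounded by $2e^{3m}=n^{o(1)}$ for $|z|\le4$. By the three-circles theorem on complex lines through zero, it is at most $n^{-1/9}$ for $|z|\le2$. Take $z=1+j^{-1}\sum_i\zeta_if_i$ with $|\zeta_i|\le1$, and extract the coefficient of $\zeta_1\cdots\zeta_j$. This gives (4). □

### Proof of Theorem 2.2

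Constants now depend only on $r$. For $u\ne0$, let $[u]$ be the positive number with $D(u/[u])=4k$, and put $[0]=0$. This gauge is homogeneous of degree one. By considering $|u_l|\le1$ and $|u_l|>1$ separately, we have for every $B_0\ge1$

$$\prod_l\Big(1+\sum_{j\ge r}\frac{(B_0|u_l|)^j}{j!}\Big)\le\exp\big(e^{B_0}D(u)\big).\tag{14}$$

The next lemma shows that $[u]^k$ is comparable to a polynomial, so that a bound on it can be transferred through moments. It is in the spirit of the Orlicz-norm moment estimates of Latała (1997).

**LEMMA A.2.** *Let $\Phi(u)=\sum u^\alpha/\alpha!$, summed over all $\alpha$ with $|\alpha|=k$ whose entries are multiples of $r$. Then*

$$r^{-k}[u]^k\le\Phi(u)\le C^k[u]^k.$$

PROOF. By homogeneity, assume that $D(u)=4k$. The upper bound follows from (14). For the lower bound, note that every term of $\Phi$ is nonnegative, and put $h=k/r$.

Suppose first that $\sum_{|u_l|\ge1}|u_l|\ge2k$. Then $\sum_l\lfloor|u_l|\rfloor\ge k$, so there are integers $0\le n_l\le|u_l|$ with sum $h$. The single term with $\alpha_l=rn_l$ is at least

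$$\prod_{n_l>0}\big(|u_l|/(rn_l)\big)^{rn_l}\ge r^{-k}.$$

Otherwise $\sum_{|u_l|<1}u_l^r\ge2k$. Sum $u_{l_1}^r\cdots u_{l_h}^r$ over ordered tuples of distinct indices with $|u_l|<1$. The result is at least $(2k-h)^h\ge h!$. Hence $\Phi(u)\ge(r!)^{-h}\ge r^{-k}$. □

PROOF OF THEOREM 2.2. We apply to both vectors a randomized thresholding rule whose output law is analytic in the input. For real $u$, let

$$v(u)=\big(1-(\sin u/u)^r\big)^{r/2},$$

and let $\xi$ have density $g(y)$ proportional to $(\sin y/y)^{r+2}$. On input $u$, the rule returns $Z=u+\xi$ with probability $v(u)$, and $Z=0$ otherwise. Since $v(u)\le C\min(1,|u|^r)$ and $1-v(u)\le C\min(1,|u|^{-r})$,

$$E|Z-u|^r\le C\min(1,|u|^r).\tag{15}$$

The output law is $\delta_0+v(u)\{g(y-u)\,dy-\delta_0\}$. Both $v$ and $g$ are entire of exponential type. Bernstein's inequality, in $L_\infty$ and in $L_1$, gives

$$|v^{(j)}(0)|\le(r^2/2)^j,\qquad\|g^{(j)}\|_1\le(r+2)^j.$$

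Moreover, $v$ vanishes to order $r$ at zero. The output law therefore has an expansion in signed measures,

$$\delta_0+\sum_{j\ge r}\chi_j\frac{u^j}{j!},\qquad\|\chi_j\|\le B_0^j,$$

which converges in total variation for every $u$.

Apply the rule independently to the coordinates of $u\in\mathbb R^N$, and call the output law $\Gamma(u)$. Let $\Gamma_j(u)$ be its homogeneous part of degree $j$. By (14), $\sum_j\|\Gamma_j(u)\|\le C_1^k$ when $[u]=1$. It follows that, for every $u$,

$$\Big\|\Gamma(u)-\sum_{j<k}\Gamma_j(u)\Big\|\le2C_1^k[u]^k.\tag{16}$$

For $[u]\le1$, this follows by summing the terms with $j\ge k$. For $[u]>1$, sum the terms with $j<k$ and use $\|\Gamma(u)\|=1$.

The coefficient of $u^\alpha/\alpha!$ in $\Gamma(u)$ has norm at most $B_0^{|\alpha|}$. So (16) yields

$$\|E\Gamma(U)-E\Gamma(U')\|\le B_0^k\Delta+2C_1^k\big(E[U]^k+E[U']^k\big).$$

The hypothesis gives $D(U/c_0^{1/r})\le D(U)/c_0\le k$, and hence $[U]\le c_0^{1/r}$. By Lemma A.2,

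$$E[U']^k\le r^kE\Phi(U')\le r^k\big(E\Phi(U)+\Delta\big)\le(Crc_0^{1/r})^k+r^k\Delta.$$

Also, $P(D(U')>4k)=P([U']>1)\le E[U']^k$. Choosing $c_0$ small and then $C_0$ large, we obtain

$$\|E\Gamma(U)-E\Gamma(U')\|+P(D(U')>4k)\le2^{-k}+C_0^k\Delta.$$

Couple the outputs $Z,Z'$ maximally, and draw $U,U'$ from their conditional laws given their respective outputs. The event

$$A=\{Z=Z',\ D(U')\le4k\}$$

has the required probability. On $A$,

$$|U_l-U_l'|^r\le2^r\big(|U_l-Z_l|^r+1\{D(U')\le4k\}\,|U'_l-Z_l'|^r\big).$$

Sum over $l\in I$ and apply (15), conditionally on $U$ for the first term and on $U'$ for the second. Since $\sum_{l\in I}\min(1,|u_l|^r)\le\min(|I|,D(u))$, this gives (5). □
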